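# SHARP LIMITS FOR CROSS-VALIDATION IN POLYNOMIAL REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Shao (1997) placed delete-1 cross-validation (CV) in the same asymptotic class as the AIC and C$_p$, provided that all leverages tend to zero. We determine how far this condition can be relaxed in selecting the degree of a polynomial, for normal errors, a non-polynomial regression function, and squared error at the design points. For quantile designs whose density is positive and bounded by a multiple of the arcsine density, delete-1 CV is loss efficient for all continuous functions and all maximal degrees $o(n)$ if and only if the density is also bounded below by such a multiple. For equally spaced points and functions that are Hölder of every order below $1/2$, it selects efficiently up to degree $(1+o(1))\sqrt{(n\log n)/2}$ and goes no further. For a normal covariate and Runge's function, its loss is $n^{1-o(1)}$ times that of C$_p$. For a positive covariate with a regular tail, its loss tends to zero for all bounded functions if and only if a Krein-type integral diverges. The failures extend to delete-$d$ CV with balanced splits and $d\le n/2$.

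*Key words and phrases:* Arcsine law, asymptotic loss efficiency, C$_p$, cross-validation, leverage, moment problem, polynomial regression.

## 1. Introduction

Let $y_i=f(x_i)+e_i$, $i=1,\ldots,n$, where the $x_i$ are distinct real numbers and the $e_i$ are independent $N(0,\sigma^2)$ errors, independent of the $x_i$. Model $k$ consists of the polynomials of degree less than $k$ and is fitted by least squares. One of the models $k=1,\ldots,p_n$ is to be selected. This is Example 3 of Shao (1997). Three designs will serve as illustrations.

**Example 1.** Equally spaced points: $x_i=-1+2(i-1)/(n-1)$.

**Example 2.** A normal covariate: the $x_i$ are a sample from $N(0,1)$.

**Example 3.** A skewed covariate: the $x_i$ are a sample from a Weibull or a lognormal distribution.

Shao (1997) sorted selection procedures into three classes. The first contains the C$_p$, the AIC, the generalized cross-validation (GCV) and the delete-1 CV. If $p_n/n\to0$, his results make the first three asymptotically loss efficient in all of our examples. For the delete-1 CV, his Theorem 4(ii) also requires that the largest leverage in the largest model tend to zero. The related theorems of Li (1987) and Andrews (1991) likewise keep the leverages away from one. These conditions are sufficient ones, and they leave open where the CV actually leaves the first class.

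The closest earlier work on the underlying instability is in approximation theory. Coppersmith and Rivlin (1992) showed that a polynomial of degree $k$ bounded on $n$ equally spaced points can grow to $e^{ck^2/n}$ between them. Rakhmanov (1996) introduced the potential theory of such problems. Platte, Trefethen and Kuijlaars (2011) and Adcock, Platte and Shadrin (2019) derived limits on stable approximation and showed the need for Chebyshev-like clustering of the points. Bartel, Hielscher and Potts (2019) computed CV scores on quadrature nodes. Ernst, Mugler, Starkloff and Ullmann (2012) related the convergence of polynomial expansions to the moment problem. These works do not determine the degree or the loss that CV selects, and we know of no earlier lower bound for that loss in polynomial regression.

This paper locates the boundary from both sides. In Example 1 the leverage condition can be weakened substantially: the optimal model may have leverages as large as $1-n^{-1/2+\epsilon}$ when $f$ is Hölder of every order below $1/2$, and the exponent is sharp. In Examples 2 and 3 the condition cannot be dropped even for bounded rational $f$. For a lognormal covariate, the loss of the CV can stay away from zero while that of the C$_p$ is $n^{-1+o(1)}$.

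Section 2 gives notation and two general propositions. Section 3 treats designs on an interval, and Section 4 unbounded covariates. All proofs are in Section 5.

## 2. Notation and Definitions

We assume throughout that $p_n\to\infty$ and $p_n/n\to0$. Let $\boldsymbol\mu=(f(x_1),\ldots,f(x_n))'$, and let $\boldsymbol H_k$ be the projection matrix of model $k$, with diagonal elements (leverages) $h_i(k)$. Define

$$L_n(k)=\frac{\|\boldsymbol\mu-\boldsymbol H_k\boldsymbol y\|^2}{n},\qquad \Delta_n(k)=\frac{\|\boldsymbol\mu-\boldsymbol H_k\boldsymbol\mu\|^2}{n},\qquad R_n(k)=\Delta_n(k)+\frac{\sigma^2k}{n},$$

and $S_n(k)=\|\boldsymbol y-\boldsymbol H_k\boldsymbol y\|^2$. Then $L_n\ge\Delta_n$, and $R_n$ is the mean of $L_n$ given the design. A selection $\hat k$ is *asymptotically loss efficient* if $L_n(\hat k)/\min_{k\le p_n}L_n(k)\to_p1$.

Suppose that

$$\min_{k\le p_n}nR_n(k)\to\infty. \tag{2.1}$$

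Since the models are nested, the results of Li (1987) and Shao (1997, (3.2)) give, uniformly in $k\le p_n$,

$$L_n(k)=R_n(k)[1+o_p(1)],\qquad S_n(k)+2\sigma^2k=\|\boldsymbol e\|^2+nR_n(k)[1+o_p(1)]. \tag{2.2}$$

Condition (2.1) holds whenever $\Delta_n(k)$ has a positive limit for each fixed $k$. This covers every non-polynomial $f$ used in our efficiency statements, almost surely if the design is random. The C$_p$, the AIC and the GCV are then asymptotically loss efficient, by Theorems 1A, 3 and 4(i) of Shao (1997). His assumption on the eigenvalues of the design is met after orthogonalizing the powers of $x$, which leaves the models unchanged.

Let $\mathcal S$ be a non-random collection of subsets of $\{1,\ldots,n\}$, each of size $d<n$. The delete-$d$ CV minimizes

$$CV_{n,d}(k)=\frac1{d|\mathcal S|}\sum_{s\in\mathcal S}\sum_{i\in s}[y_i-\hat f_{k,s}(x_i)]^2,$$

where $\hat f_{k,s}$ is fitted without the observations in $s$. We set $CV_{n,d}(k)=\infty$ if $k>n-d$. The CV is *balanced* if every index belongs to the same number of sets in $\mathcal S$. The delete-1 CV, the $V$-fold CV with equal folds, and the complete delete-$d$ CV are balanced. We write $\hat k_d$ for the selected model, and $\hat k_1$ for that of the delete-1 CV.

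Since $h_i(k)=\max_P P(x_i)^2/\sum_jP(x_j)^2$, we have

$$\frac{h_i(k)}{1-h_i(k)}=\max_{\deg P<k}\frac{P(x_i)^2}{\sum_{j\ne i}P(x_j)^2}. \tag{2.3}$$

**Proposition 1.** *Suppose that $f$ is bounded and that $\min_i[1-h_i(k_n)]\le n^{-4}$. Then $\Pr\{\hat k_d\ge k_n\}=O(n^{-1/4})$, uniformly over designs and balanced CVs.*

**Proposition 2.** *Suppose that* (2.1) *holds and that*

$$\max_{k\le p_n}\frac1k\sum_ih_i(k)^2\to0. \tag{2.4}$$

*Let $k_n\le p_n$, $h_i=h_i(k_n)$ and $\boldsymbol b=(\boldsymbol I-\boldsymbol H_{k_n})\boldsymbol\mu$. If*

$$\sum_i\left[\frac{h_i^2}{1-h_i}+\frac{h_ib_i^2}{(1-h_i)^2}\right]=o(nR_n(k_n)), \tag{2.5}$$

*then $nCV_{n,1}(k_n)=\|\boldsymbol e\|^2+nR_n(k_n)[1+o_p(1)]$ and $L_n(\hat k_1)\le[1+o_p(1)]R_n(k_n)$.*

Conditions (2.4) and (2.5) hold if all leverages tend to zero, but they also allow some leverages to tend to one.

## 3. Designs on an Interval

Let $F$ be a distribution function on $[-1,1]$ with density $w$, and define the design by $F(x_i)=(i-1)/(n-1)$. We assume that, for some constant $C$,

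$$0<w(x)\le C(1-x^2)^{-1/2}\quad\text{almost everywhere}. \tag{3.1}$$

The first result identifies the designs for which the delete-1 CV belongs to Shao's first class without any smoothness assumption beyond continuity.

**Theorem 1.** *Suppose that* (3.1) *holds.*

(i) *If $w(x)\ge c(1-x^2)^{-1/2}$ almost everywhere for some $c>0$, then the delete-1 CV is asymptotically loss efficient for every continuous non-polynomial $f$ and every $p_n=o(n)$.*

(ii) *Otherwise there are a continuous non-polynomial $f$, a sequence $p_n=o(n)$, and a subsequence of sample sizes along which every balanced CV satisfies $L_n(\hat k_d)/\min_kL_n(k)\to_p\infty$.*

Part (i) amounts to checking Shao's leverage condition. The new assertion is (ii). It applies to every bounded positive density, and so to Example 1. For that example we can find the exact degree at which the CV stops. Put

$$K_n=\sqrt{\tfrac12\,n\log n}.$$

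For a continuous, increasing and concave function $\omega$ with $\omega(0)=0$, let $\mathcal C^\omega$ be the set of non-polynomial $f$ such that $|f(x)-f(x')|\le C\omega(|x-x'|)$ for some $C$.

**Theorem 2.** *Suppose that the points are equally spaced and that $p_n/K_n\to\infty$.*

(i) *Let $f$ be non-polynomial and Hölder continuous of every order less than $1/2$. For every $\epsilon\in(0,1)$,*

$$L_n(\hat k_1)\le[1+o_p(1)]\min_{k\le(1-\epsilon)K_n}L_n(k) \tag{3.2}$$

*and*

$$\Pr\{\hat k_1\le(1+\epsilon)K_n\}\to1. \tag{3.3}$$

*Over this class of functions, $K_n$ cannot be replaced by $cK_n$ with $c>1$ in* (3.2)*, or with $c<1$ in* (3.3)*.*

(ii) *The delete-1 CV is asymptotically loss efficient for every $f\in\mathcal C^\omega$ if and only if*

$$\omega(\delta)=o\big(\sqrt{\delta\log(1/\delta)}\big)\quad\text{as }\delta\to0. \tag{3.4}$$

*If* (3.4) *fails, then there is an $f\in\mathcal C^\omega$ for which no balanced CV is asymptotically loss efficient.*

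**Remark 1.** The leverage of an end point is $1-\exp\{-(1+o(1))k^2/n\}$ for $k=o(n)$. Shao's condition therefore requires $p_n=o(\sqrt n)$, and leverages bounded away from one require $p_n=O(\sqrt n)$. Theorem 2 allows $p_n$ to be as large as $o(n)$, and the optimal model to have leverages as large as $1-n^{-1/2+\epsilon}$.

**Remark 2.** Up to a constant, the critical function in (3.4) is Lévy's modulus of continuity for Brownian motion. In particular, the delete-1 CV is efficient throughout the Hölder class of order $s\in(0,1]$ if and only if $s\ge1/2$. The C$_p$ is efficient for every $s$.

## 4. Other Designs

In this section the $x_i$ are independent with a continuous distribution function $F$, and $p_n\ge n^\kappa$ for some $\kappa>0$. The failures in Section 3 involve rough functions. With an unbounded covariate they occur for rational functions.

**Theorem 3.** *Let $F$ be standard normal and $f(x)=1/(1+x^2)$. For every balanced CV and every $\epsilon>0$,*

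$$\Pr\{L_n(\hat k_d)\ge n^{-\epsilon}\}\to1,\qquad\text{whereas}\qquad\min_kL_n(k)=O_p\big((\log n)^{3/2}/n\big).$$

For heavier tails the loss need not tend to zero. Suppose that $x_i\ge0$ and write $1-F=e^{-Q}$. We assume that $Q$ is continuously differentiable on some interval $[x_0,\infty)$, and that on this interval

$$Q'(x)\ \text{is monotone},\qquad xQ'(x)\ \text{is nondecreasing and unbounded}. \tag{4.1}$$

All moments of $F$ are then finite.

**Theorem 4.** *Suppose that* (4.1) *holds.*

(i) *If*

$$\int_1^\infty Q(x)\,x^{-3/2}\,dx=\infty, \tag{4.2}$$

*then $L_n(\hat k_1)\to_p0$ for every bounded measurable $f$.*

(ii) *If* (4.2) *fails and $f(x)=1/(1+x)$, then there is a $c>0$ such that $\Pr\{L_n(\hat k_d)\ge c\}\to1$ for every balanced CV with $d\le n/2$. In this case $\min_kL_n(k)=O_p(n^{-1+\epsilon})$ for every $\epsilon>0$.*

**Example 3.** (continued) For the Weibull law, $Q(x)=x^\beta$. The loss of the delete-1 CV tends to zero for all bounded $f$ if and only if $\beta\ge1/2$. The lognormal law satisfies (4.1) and violates (4.2).

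**Remark 3.** Conditions (4.1) and (4.2) are versions of the Lin and Krein conditions in the moment problem (Lin (1997)). Under (4.1), condition (4.2) says that polynomials are dense in $L^2(F)$. In case (ii), therefore, no polynomial has a small mean squared error at a new random covariate value. This classical fact does not imply the theorem, since $L_n$ is measured at the observed points and the C$_p$ makes it nearly as small as $1/n$. The point is that the CV rejects every degree at which this is possible.

In conclusion, membership of the delete-1 CV in the first class depends on the design. Under (3.1), it holds without smoothness restrictions only for designs comparable to the arcsine law. For equally spaced points it holds up to the Lévy modulus. For normal and lognormal covariates it can fail by a factor $n^{1-o(1)}$.

## 5. Proofs

We take $\sigma=1$, since other values only change constants, and write $\ell=\log n$. The letters $c$ and $C$ denote positive constants. The Chebyshev polynomials satisfy $|T_m|\le1$ on $[-1,1]$ and

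$$T_m(1+u)\ge\tfrac12e^{m\sqrt u},\qquad0\le u\le1. \tag{5.1}$$

We use two classical results from DeVore and Lorentz (1993). By Jackson's theorem, a function on $[-1,1]$ with modulus of continuity $\omega$ is uniformly within $C\omega(1/k)$ of a polynomial of degree less than $k$. By Bernstein's inequality, $\|U'\|_\infty\le k\|U\|_\infty$ for a trigonometric polynomial $U$ of degree at most $k$.

**Proof of Proposition 1.** Let $i$ attain the minimum. By balance, $nCV_{n,d}(k)$ is at least the average of $[y_i-\hat f_{k,s}(x_i)]^2$ over the sets $s\ni i$. For $k_n\le k\le n-d$, each of these errors is normal with variance

$$1+\max_{\deg P<k}\frac{P(x_i)^2}{\sum_{j\notin s}P(x_j)^2}\ \ge\ \frac1{1-h_i(k)}. \tag{5.2}$$

This is at least $n^4$. If the average is at most $n^{3/2}$, then half of its terms are at most $2n^{3/2}$. By Markov's inequality and the bound on the normal density, this has probability $O(n^{-5/4})$. Sum over $k$. Finally, $E[CV_{n,d}(1)]\le4\|f\|_\infty^2+2$, so $\Pr\{nCV_{n,d}(1)>n^{3/2}\}=O(n^{-1/2})$.

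**Proof of Proposition 2.** Let $\hat e_i$ be the residuals of model $k$, and put

$$Y_k=nCV_{n,1}(k)-S_n(k)=\sum_i\hat e_i^2\,\frac{2h_i(k)-h_i(k)^2}{[1-h_i(k)]^2}\ \ge\ 2\sum_ih_i(k)\hat e_i^2=2\boldsymbol y'\boldsymbol M\boldsymbol y.$$

Here $\boldsymbol 0\le\boldsymbol M\le\boldsymbol I$ and $\operatorname{tr}\boldsymbol M=k-\sum_ih_i(k)^2$. A shift of the mean cannot increase the normal probability of a symmetric convex set (Anderson (1955)). The lower tail bound for weighted chi-square sums (Laurent and Massart (2000), Lemma 1) therefore gives

$$\Pr\{\boldsymbol y'\boldsymbol M\boldsymbol y\le\operatorname{tr}\boldsymbol M-u\}\le e^{-u^2/(4k)}.$$

Take $u=\epsilon nR_n(k)$. Since $nR_n(k)\ge k$, the sum of these probabilities tends to zero by (2.1). With (2.4), this shows that $Y_k\ge2k-o_p(nR_n(k))$ uniformly in $k$.

Since $E\hat e_i^2=b_i^2+1-h_i$ for $k=k_n$, condition (2.5) gives $EY_{k_n}\le2k_n+o(nR_n(k_n))$. The variable $(Y_{k_n}-2k_n)/[nR_n(k_n)]$ is at least $-2$. Its negative part tends to zero in probability, and hence in mean. Its positive part therefore also tends to zero in mean. Both assertions now follow from (2.2) and $CV_{n,1}(\hat k_1)\le CV_{n,1}(k_n)$.

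The counterexamples of Section 3 are built from $\phi_m(x)=(1-x^2)T_m(x)$. On $[-1,1]$ we have $|\phi_m|\le1$ and $|\phi_m'|\le m+2$. We write $x=-\cos\theta$. Then $\theta$ has the density $g(\theta)=w(-\cos\theta)\sin\theta$, which is bounded and almost everywhere positive.

**Lemma 1.** *Assume* (3.1)*. Let $f=\sum_ra_r\phi_{m_r}$, where $a_r>0$, $\sum_{j>r}a_j=o(a_r)$, and the $m_r$ increase with $m_{r-1}=o(m_r)$. Let $n=n_r$ satisfy $m_r=o(n_r)$. For each $\epsilon\in(0,1)$ and all large $r$,*

$$\Delta_n(m_r+3)\le\Big(\sum_{j>r}a_j\Big)^2,\qquad\min_{k\le(1-\epsilon)m_r}\Delta_n(k)\ge c_\epsilon a_r^2,$$

*where $c_\epsilon>0$ depends only on $\epsilon$ and $w$. In particular, $f$ is not a polynomial.*

**Proof.** The first bound is immediate. For the second, write $m=m_r$. The earlier terms of the series can be absorbed into the approximating polynomial, and the later ones are $o(a_r)$. It thus suffices to bound $n^{-1}\sum_i[\phi_m(x_i)-P(x_i)]^2$ from below when $\deg P\le(1-\epsilon)m$.

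Consider the $m-1$ intervals between consecutive zeros of $T_m$. Call one *good* if $P\phi_m>0$ somewhere in it, and choose one such point in each good interval. Each adjacent pair of good intervals yields a different zero of $P$. Hence at least $\epsilon m/2-1$ intervals are not good. On their union $E$ we have $|\phi_m-P|\ge|\phi_m|$.

The set of $\theta$ with $-\cos\theta\in E$ and $|\cos m\theta|\ge1/2$ has measure at least $\epsilon/2$ for large $m$. Since $g(\theta)\sin^4\theta>0$ almost everywhere, $\int_E\phi_m^2\,dF$ is bounded below by a constant depending on $\epsilon$ and $w$. The function $\phi_m^21_E$ has total variation $O(m)$, so replacing $F$ by the empirical distribution changes the integral by $O(m/n)$.

**Proof of Theorem 1.** (i) Consecutive angles $\theta_i$ differ by at most $C/n$. Let $\deg P<k\le p_n$. By Bernstein's inequality, $|P(-\cos\theta)|$ is at least half its maximum on an interval of length $1/(2k)$. This interval contains at least $cn/k$ design angles. Hence $h_i(k)\le Ck/n$, and Proposition 2 applies to a minimizer of $R_n$.

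(ii) Fix $\gamma\in(0,1)$, and let $\eta\in(0,\gamma)$ be small. Since $\operatorname{ess\,inf}g=0$, Lebesgue's differentiation theorem gives an integer $\nu$ and an interval $I=[\theta_0-\rho,\theta_0+\rho]\subset(0,\pi)$ with $\rho=1/(2\nu)$ and $\int_Ig<\eta\rho$. For large $n$, $I$ contains $m+1\le\eta\rho n$ design angles, and one of them, $\theta_i$, lies within $\rho/2$ of $\theta_0$. With $N=\lfloor\gamma n/2\rfloor$, define

$$U(\theta)=T_N\big(1-\cos\rho+\cos(\theta-\theta_0)\big)\prod_{\theta_j\in I,\ j\ne i}\sin\nu(\theta-\theta_j).$$

This trigonometric polynomial has degree at most $N+m\nu<\gamma n$. It vanishes at the other design angles in $I$, and $|U|\le1$ outside $I$ modulo $2\pi$.

At $\theta_i$, the first factor is at least $T_N(1+\rho^2/4)\ge\frac12e^{N\rho/2}$. Since $g$ is bounded, $|\sin\nu(\theta_i-\theta_j)|\ge|i-j|/(C\rho n)$. Also $\prod_j|i-j|\ge m!/2^m\ge(m/2e)^m$. The product of sines is therefore at least

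$$\Big(\frac m{C\rho n}\Big)^m\ge\exp\{-\eta\rho n\log(C/\eta)\}$$

in absolute value, where $C$ does not depend on $\eta$ or $\rho$. For small $\eta$ we obtain $|U(\theta_i)|\ge e^{cn}$.

The polynomial $P$ defined by $P(-\cos\theta)=U(\theta)+U(-\theta)$ has $|P(x_i)|\ge e^{cn}-1$ and $|P(x_j)|\le2$ for $j\ne i$. By (2.3), $1-h_i(\lceil\gamma n\rceil)\le n^{-4}$ for large $n$. Since $\gamma$ is arbitrary, Proposition 1 applies to some $k_n\to\infty$ with $k_n=o(n)$.

Take $p_n=2k_n+3$ and $a_r=2^{-r^2}$. Choose $n_r$ so sparse that $m_r=2k_{n_r}$ satisfies the conditions of Lemma 1 and $p_{n_r}/n_r=o(a_r^2)$. For the resulting $f$ and $n=n_r$, we have $R_n(p_n)=o(a_r^2)$. On the other hand, $L_n(\hat k_d)\ge c_{1/2}a_r^2$ with probability tending to one.

**Proof of Theorem 2.** We regard polynomials as functions of the index $i$, and write $t=k^2/n$. By symmetry, $h_i(k)=h_{n+1-i}(k)$.

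*Step 1: the leverages.* Let $q_0,\ldots,q_{n-1}$ be the orthonormal polynomials for counting measure on $\{1,\ldots,n\}$, so that $1-h_i(k)=\sum_{j\ge k}q_j(i)^2$. They are Hahn polynomials with both parameters zero. Put $\pi_n(k)=\prod_{j=0}^{k-1}(n-1-j)/(n+j)$. The standard series and norm formulas (Koekoek, Lesky and Swarttouw (2010), Section 9.5) read

$$\frac{q_j(i)}{q_j(1)}=\sum_{u=0}^{i-1}(-1)^u\binom ju\binom{j+u}u\binom{i-1}u\Big/\binom{n-1}u,\qquad q_j(1)^2=\frac{2j+1}{n+j}\,\pi_n(j). \tag{5.3}$$

Their difference equation has eigenvalues $j(j+1)$. Summation by parts gives, for $\deg P<k$,

$$\sum_{i=1}^{n-1}i(n-i)[P(i+1)-P(i)]^2\le k^2\sum_{i=1}^nP(i)^2. \tag{5.4}$$

We draw four consequences.

(a) Since $q_j(1)^2=\pi_n(j)-\pi_n(j+1)$, we have $1-h_1(k)=\pi_n(k)$. From

$$-\log\pi_n(k)=2\sum_{j<k}\operatorname{artanh}\frac{2j+1}{2n-1}$$

we get $\pi_n(k)\le e^{-t}$, and $\pi_{n'}(k)=e^{-t(1+o(1))}$ when $k=o(n)$ and $n'/n\to1$. By Proposition 1, every balanced CV satisfies, for bounded $f$,

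$$\Pr\{\hat k_d\le2\sqrt{n\ell}\}\to1. \tag{5.5}$$

(b) Deleting the first $i-1$ points cannot lower the leverage of point $i$. Hence $1-h_i(k)\ge\pi_{n-i+1}(k)$.

(c) For fixed $J$ and $i\le J$, (5.3) gives $|q_j(i)|\le C_J(1+j^2/n)^J|q_j(1)|$. Comparison with an integral yields

$$1-h_i(k)\le C_J\sum_{j=k}^{n-1}\frac{2j+1}n\Big(1+\frac{j^2}n\Big)^{2J}e^{-j^2/n}\le C_J'(1+t)^{2J}e^{-t}.$$

(d) Let $i\le(n+1)/2$, $\deg P<k$, $\sum_jP(j)^2=1$ and $u=\lceil\sqrt{in}/(4k)\rceil$. One of the indices $i,\ldots,i+u-1$ has $|P|\le u^{-1/2}$. The weights in (5.4) between these indices are at least $in/4$. By the Cauchy–Schwarz inequality,

$$|P(i)|\le u^{-1/2}+2k\sqrt{(u-1)/(in)}\le3(t/i)^{1/4}.$$

Thus $h_i(k)\le9\sqrt{t/i}$. It follows that $\sum_ih_i(k)^2\le\sum_ih_i(k)^{3/2}\le Ck\sqrt{k/n}$, which proves (2.4).

*Step 2: proof of* (3.2). Let $k_n$ minimize $R_n$ over $k\le(1-\epsilon)K_n$. By Proposition 2 and (2.2), it suffices to verify (2.5) at some $k$ with $R_n(k)\le[1+o(1)]R_n(k_n)$. If $k_n<\sqrt n/\ell$, then all leverages are at most $9/\ell$ by (d), and $k=k_n$ will do. Assume that $k_n\ge\sqrt n/\ell$.

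For $k_n<k\le k_n(1+1/\ell)$ we have $R_n(k)\le(1+1/\ell)R_n(k_n)$. Put

$$\lambda_k=\sum_{i\le\ell^2}\log\frac{1-h_i(k-1)}{1-h_i(k+1)}.$$

By (a), (b) and telescoping, the $\lambda_k$ sum to at most $2\ell^3$ over this range. We can therefore fix a $k$ in the range with $\lambda_k\le C\ell^5/\sqrt n$.

For $i\le\ell^2$, let $\boldsymbol\delta_i$ be the $i$th unit vector and $\boldsymbol v=(\boldsymbol I-\boldsymbol H_k)\boldsymbol\delta_i$. Then $\|\boldsymbol v\|^2=1-h_i$ and $b_i=\boldsymbol v'\boldsymbol\mu$. The function $j\mapsto(j-i)v_j=-(j-i)(\boldsymbol H_k\boldsymbol\delta_i)_j$ is a polynomial of degree at most $k$. Its component orthogonal to model $k$ is $-\alpha q_{k-1}(i)q_k$, where $\alpha=\sum_jjq_{k-1}(j)q_k(j)$ satisfies $|\alpha|\le n$. Taking the inner product with $\boldsymbol v$ gives

$$\sum_j(j-i)v_j^2=-\alpha q_{k-1}(i)q_k(i)\le n[h_i(k+1)-h_i(k-1)]\le n(1-h_i)(e^{\lambda_k}-1).$$

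Consequently

$$\Big(\sum_j|v_j|\Big)^2\le(1+\ell)\sum_jjv_j^2\le(1-h_i)\,n^{1/2+o(1)}.$$

By Jackson's theorem, $f$ is uniformly within $n^{-1/4+o(1)}$ of a member of model $k$, and $\boldsymbol v$ is orthogonal to that model. Hence $b_i^2\le(1-h_i)n^{o(1)}$. The same bound holds at the right end.

By (a) and (b), the points within $\ell^2$ positions of either end contribute at most

$$n^{(1-\epsilon)^2/2+o(1)}=o(\sqrt n/\ell)=o(k)$$

to (2.5). At the other points $h_i\le9/\sqrt\ell$ by (d), so they contribute $o(k+\|\boldsymbol b\|^2)$. This proves (2.5).

*Step 3: proof of* (3.3). Proposition 2 and Jackson's theorem, applied at $k=\lfloor\sqrt n/\ell\rfloor$, show that

$$\min_knCV_{n,1}(k)\le\|\boldsymbol e\|^2+n^{1/2+o(1)}$$

with probability tending to one. By (2.2), $S_n(k)\ge\|\boldsymbol e\|^2-2k$ for all $k$, also with probability tending to one. In view of (5.5), it suffices to show that $Y_k>n^{1/2+\epsilon/2}$ simultaneously for $(1+\epsilon)K_n<k\le2\sqrt{n\ell}$. In this range $t\ge(1/2+\epsilon)\ell$.

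A single deleted residual may be small by chance at one of these degrees, so we use several. Fix $J>4/\epsilon$, and let $\boldsymbol z$ have components $\hat e_i/(1-h_i)$, $i\le J$. By (c), these leverages exceed $1/2$, so $Y_k\ge\|\boldsymbol z\|^2/2$.

The determinant of the leading $J\times J$ block of $\boldsymbol I-\boldsymbol H_k$ is the ratio of the Gram determinants of model $k$ without and with the first $J$ points. Deleting these points one at a time shows that it equals $\prod_{j<J}\pi_{n-j}(k)$. By (a) and (c),

$$\det\operatorname{Cov}(\boldsymbol z)=\frac{\prod_{j<J}\pi_{n-j}(k)}{\prod_{i\le J}(1-h_i)^2}\ge e^{Jt(1-o(1))}.$$

Bounding the normal density of $\boldsymbol z$ by its maximum gives

$$\Pr\{Y_k\le n^{1/2+\epsilon/2}\}\le n^{-J\epsilon/4+o(1)}$$

uniformly in the range. The sum over $k$ tends to zero.

*Step 4: sharpness of $K_n$.* In Lemma 1 take $m_{r+1}\ge m_r^4$ and $a_r=m_r^{-1/2}\log m_r$. Since $a_r$ decreases and $a_rm_r$ increases at least geometrically, the modulus of continuity of $f$ is at most

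$$C\sum_ra_r\min(1,m_r\delta)\le C'\max_ra_r\min(1,m_r\delta). \tag{5.6}$$

So $f$ is Hölder of every order below $1/2$. Given $c>0$, choose $n=n_r$ with $m_r\sim cK_n$. Then $nR_n(m_r+3)\sim m_r$, while $n\Delta_n(k)/m_r\to\infty$ uniformly for $k\le(1-\epsilon)m_r$.

If $c<1$, then (3.2) forces $\hat k_1>(1-\epsilon)m_r$ with probability tending to one. If $c>1$, then (3.3) forces $L_n(\hat k_1)/L_n(m_r+3)\to_p\infty$. Letting $c$ approach one from each side completes the proof of (i).

*Step 5: proof of* (ii). Under (3.4), every $f\in\mathcal C^\omega$ satisfies the assumption of (i). Jackson's theorem gives $n\Delta_n(\lfloor K_n/4\rfloor)=o(K_n)$. Hence $R_n$ is minimized at some $k\le K_n/3$, and (3.2) gives efficiency.

If (3.4) fails, then there are integers $m_r$ with $m_{r+1}\ge m_r^4$ and $\omega(1/m_r)\ge c\sqrt{(\log m_r)/m_r}$. Take $a_r=A\sqrt{(\log m_r)/m_r}$. Concavity gives $\omega(1/m)\min(1,m\delta)\le\omega(\delta)$, so $f\in\mathcal C^\omega$ by (5.6). Choose $n=n_r$ with $\sqrt{n\ell}\sim m_r/5$. By (5.5) and Lemma 1, with probability tending to one,

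$$nL_n(\hat k_d)\ge c_{1/2}\,na_r^2\sim c_{1/2}A^2m_r/50.$$

Since $nR_n(m_r+3)\sim m_r$, efficiency fails when $A$ is large.

For random designs we need a sampling bound of the kind used by Cohen, Davenport and Leviatan (2013). Expansion in Legendre polynomials gives, on any interval $I$,

$$\sup_IW^2\le\frac{(K+1)^2}{|I|}\int_IW^2\qquad\text{if }\deg W\le K. \tag{5.7}$$

**Lemma 2.** *Let $x_1,\ldots,x_N$, $N\ge n/2$, be independent with a common law that has a density $w\ge n^{-2/3}$ on an interval $I$ with $|I|\ge1$. Let $K=n^{o(1)}$, and let $v$ be a function with $1\le v\le n^{o(1)}$ on $I$. With probability at least $1-n^{-1/3+o(1)}$, every polynomial $W$ of degree at most $K$ satisfies*

$$\frac1N\sum_{x_j\in I}\frac{W(x_j)^2}{v(x_j)^2}\ge\frac12\int_I\frac{W^2}{v^2}\,w\,dx.$$

**Proof.** Let $\varphi_0,\ldots,\varphi_K$ be an orthonormal basis in $L^2(w)$ of the functions $1_IW/v$. By (5.7), $\sum_j\varphi_j^2\le n^{2/3+o(1)}$. The expected squared Frobenius distance between their empirical Gram matrix and the identity is therefore at most $(K+1)n^{2/3+o(1)}/N$. Apply Markov's inequality.

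**Proof of Theorem 3.** Let $u_1>u_2>\cdots$ be the ordered values of $x_i^2$, and let $m=\lfloor\sqrt\ell\rfloor$. The hazard rate of $\chi_1^2$ tends to $1/2$. Transforming to exponential order statistics shows that, with probability tending to one,

$$u_1\le3\ell,\qquad u_1-u_2\ge1/\ell,\qquad u_1-u_m\ge\tfrac12\log m.$$

Put $N=\lceil3\ell\sqrt{6\ell/\log m}\rceil$ and $P(x)=T_N(x^2/u_m)\prod_{1<j<m}(x^2-u_j)$. At the most extreme design point, (5.1) gives $|P|\ge\frac12n^3\ell^{-m}=n^{3-o(1)}$. At the others, $|P|\le(3\ell)^m=n^{o(1)}$. By (2.3) and Proposition 1, with probability tending to one,

$$\hat k_d\le K:=2N+2m=o(\ell^{3/2}).$$

Let $\epsilon<1$, $A=\sqrt{\epsilon\ell}$ and $I=[-A,A]$. For any $P$ in model $K$, we have $f-P=W/(1+x^2)$, where $\deg W\le K+1$ and $W(\sqrt{-1})=1$. The Bernstein–Walsh inequality (Ransford (1995)) gives

$$1\le e^{(K+1)\operatorname{arsinh}(1/A)}\sup_I|W|=n^{o(1)}\sup_I|W|.$$

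The normal density on $I$ is at least $n^{-\epsilon/2}/3$. By (5.7) and Lemma 2, $\Delta_n(K)\ge n^{-\epsilon/2-o(1)}$ with probability tending to one. This proves the lower bound.

For the upper bound, let $M=2\lceil\ell^{3/2}\rceil$ and

$$W(x)=T_M\big(x/\sqrt{3\ell}\big)\Big/T_M\big(\sqrt{-1}/\sqrt{3\ell}\big).$$

Then $(1-W)/(1+x^2)$ is a real polynomial in model $M$, and $|W|\le2/n$ at all design points when $u_1\le3\ell$. Hence $R_n(M)=O(\ell^{3/2}/n)$.

**Proof of Theorem 4.** (i) Let $\xi_j=\inf\{x\ge x_0:xQ'(x)\ge2j\}$. For $x\ge\xi_j$ we have $1-F(x)\le(\xi_j/x)^{2j}$, so $Ex_1^j\le2\xi_j^j$. By Fubini's theorem and (4.2),

$$\sum_j\xi_j^{-1/2}\ge\frac12\int_{x_0}^\infty\Big[\frac{xQ'(x)}2-1\Big]x^{-3/2}\,dx=\infty.$$

Thus the symmetric variable $Z=\pm\sqrt{x_1}$ satisfies Carleman's condition $\sum_j(EZ^{2j})^{-1/(2j)}=\infty$. This implies that polynomials are dense in its $L^2$ space (Akhiezer (1965)). Taking even parts shows that they are dense in $L^2(F)$.

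Given $\epsilon>0$, fix $k$ such that model $k$ is within squared distance $\epsilon$ of $f$ in $L^2(F)$. The leverages of this fixed model tend to zero uniformly, so $CV_{n,1}(k)\le1+\epsilon+o_p(1)$. For every $j\le p_n$,

$$S_n(j)=\|\boldsymbol e\|^2+nL_n(j)-2\boldsymbol e'\boldsymbol H_j\boldsymbol e+2\boldsymbol e'(\boldsymbol I-\boldsymbol H_j)\boldsymbol\mu.$$

The last two terms are $O_p(p_n)$ and $O_p(\sqrt{n\ell})$, uniformly in $j$. Since $S_n(\hat k_1)\le nCV_{n,1}(\hat k_1)$, we obtain $L_n(\hat k_1)\le\epsilon+o_p(1)$.

(ii) Convergence of the integral gives $Q(x)=o(\sqrt x)$, so $Q$ is concave on $[x_0,\infty)$. Enlarge $x_0$ so that $x_0\ge1$ and $xQ'(x)\ge1$ there. Define $B$ by $Q(B)=\ell/2$. Then $\ell=o(\sqrt B)$, and $B=n^{o(1)}$ by (4.1). On $I=[x_0,B]$ the density $w=Q'e^{-Q}$ is at least $n^{-1/2}/B$.

*Step 1: the approximation error.* For $P$ in model $k$, we have $f-P=W/(1+x)$, where $\deg W\le k$ and $W(-1)=1$. We use Krein's classical argument. The harmonic measure of $I$ seen from $-1$ has density

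$$\psi(x)=\frac{\sqrt{(x_0+1)(B+1)}}{\pi(x+1)\sqrt{(x-x_0)(B-x)}}.$$

The Green function of the complement of $I$, with pole at infinity, is at most $C/\sqrt B$ at $-1$. Subharmonicity of $\log|W|$ (Ransford (1995)) gives

$$0=\log|W(-1)|\le Ck/\sqrt B+\int_I\psi\log|W|.$$

We have $\psi\le C(x+1)^{-1}(x-x_0)^{-1/2}$ on $[x_0,B/2]$ and $\psi\le CB^{-1}(B-x)^{-1/2}$ on $[B/2,B]$. Since (4.2) fails, $\int_I[Q+3\log(1+x)]\psi$ is bounded in $n$. Also $\int_I\psi\log\psi\le2\int_I\psi^{3/2}\le C$. Jensen's inequality with respect to $\psi$ now yields

$$\int_I\frac{W^2}{(1+x)^2}\,w\,dx\ge\exp\int_I\psi\log\frac{W^2w}{(1+x)^2\psi}\ge c\,e^{-Ck/\sqrt B}.$$

By Lemma 2, a sample of size at least $n/2$ satisfies, with probability tending to one,

$$\min_{\deg P<k}\sum_j[f(x_j)-P(x_j)]^2\ge c\,n\,e^{-Ck/\sqrt B}\quad\text{for all }k\le B. \tag{5.8}$$

It therefore suffices to show that $\Pr\{\hat k_d<\sqrt B\}\to1$.

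*Step 2: the largest design point.* Let $z=x_i$ be the largest point and $z'$ the second largest. The $Q(x_j)$ are independent standard exponential variables. With probability tending to one,

$$z'>B,\qquad Q(z)\le2\ell,\qquad Q(z)-Q(z')\ge4\ell^{-1/2},\qquad\sum_{j\ne i}e^{Q(x_j)-Q(z')}\le\ell^{3/2}.$$

The last sum has mean $\sum_{j=2}^n2/j$.

Convexity of $u\mapsto Q(e^u)$ and $Q(z)\le4Q(B)$ give $z\le B^5$. By concavity, the slope of $Q$ over $[z',z]$, and over $[x,z']$ for $x\ge x_0$, is at most $4\ell/z'$. Hence

$$z/z'\ge1+\ell^{-3/2},\qquad(x/z')^{4\ell}\le Ce^{Q(x)-Q(z')}\quad\text{for }0\le x\le z'.$$

For $k\ge\sqrt B$, let $m=\lceil2\ell\rceil$ and $P_k(x)=(x/z')^mT_{k-1-m}(x/z')$. Since $k-1-m\ge k/2$, (5.1) gives

$$\frac{P_k(z)^2}{\sum_{j\ne i}P_k(x_j)^2}\ge c\,\ell^{-3/2}\exp(k\ell^{-3/4}). \tag{5.9}$$

*Step 3: the prediction error at that point.* Let $s\ni i$ and $\sqrt B\le k\le n-d$. Write the residual of the noiseless fit to the points outside $s$ as $W/(1+x)$. The prediction error at $z$ then has mean $W(z)/(1+z)$.

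The residual is orthogonal on these points to $[W(z)P_k(x)-P_k(z)W(x)]/(z-x)$, a polynomial of degree less than $k$. With positive weights $\tau_j=1/[(1+x_j)(z-x_j)]$, this says that

$$W(z)\sum_{j\notin s}\tau_jP_k(x_j)W(x_j)=P_k(z)\sum_{j\notin s}\tau_jW(x_j)^2.$$

By the Cauchy–Schwarz inequality,

$$W(z)^2\ge\frac{z-z'}z\cdot\frac{P_k(z)^2}{\sum_{j\ne i}P_k(x_j)^2}\sum_{j\notin s}\frac{W(x_j)^2}{(1+x_j)^2}. \tag{5.10}$$

Given $i$ and $z>B$, the other points are independent and have density $w/F(z)$ on $I$. Thus (5.8) holds for the points outside $s$ with probability tending to one, uniformly in $s\ni i$.

Note that $k\ell^{-3/4}\ge B^{1/8}$ and $k/\sqrt B=o(k\ell^{-3/4})$. For $\sqrt B\le k\le B$, (5.8)–(5.10) and $z\le B^5$ show that the squared mean of the prediction error is at least $n\exp(k\ell^{-3/4}/2)$. For $k>B\ge\ell^2$, (5.2) and (5.9) give the same lower bound for its variance.

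A normal variable with mean $a$ and standard deviation $b$ lies in $[-u,u]$ with probability at most $Cu/\max(|a|,b)$. On the design events above, the probability that the squared prediction error is at most $n\ell$ for some $k\ge\sqrt B$ is therefore at most

$$C\sqrt\ell\sum_{k\ge\sqrt B}\exp(-k\ell^{-3/4}/4)\to0.$$

By Markov's inequality, with probability tending to one, at least half of the sets $s\ni i$ have squared error above $n\ell$ for all these $k$. By balance, $CV_{n,d}(k)\ge\ell/2$ for all $k\ge\sqrt B$. Since $CV_{n,d}(1)=O_p(1)$, we conclude that $\Pr\{\hat k_d<\sqrt B\}\to1$.

*Step 4: the optimal loss.* Let $k=\lceil\ell\sqrt z\rceil=n^{o(1)}$ and $W(x)=T_k(1-2x/z)/T_k(1+2/z)$. Then $(1-W)/(1+x)$ belongs to model $k$, and $|W|\le2/n$ on $[0,z]$ by (5.1). Hence $R_n(k)\le n^{-1+o(1)}$, which completes the proof.
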